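\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\prob}[1]{\mathsf{Pr}\left(#1\right)}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{Top-$k$ Selective Gossip Can Be Exponentially Slow,\\ and a Remedy by Harmonic Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In top-$k$ selective gossip, two agents who meet average their scores only for the candidates that one of them ranks among its best $k$. We show that this rule can take exponentially long to notice the aggregate winner. On a tree with $m$ agents, with $k=1$, three candidates and suitably chosen integer scores between $0$ and $10$, uniformly random meetings leave the winner undiscussed for $e^{\Omega(m)}$ steps with high probability. With four agents the delay can be exponential in the number $n$ of candidates. Under a round-robin schedule it can be infinite, which refutes a consensus theorem of Touri, Farnoud, Nedi\'c and Milenkovic. For Lebesgue-almost every initial profile, the rule does eventually find all $k$ winners under every connected schedule.

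We then give a remedy that averages at most $2k$ candidates per meeting: each agent names its $b$th block of $k$ consecutive ranks with probability proportional to $1/b$. For nonnegative scores with a positive margin after the $k$th winner, and random meetings on any connected network, we bound the expected total number of mistakes in the agents' top-$k$ lists. Candidates that nobody scores highly affect this bound only through a factor $\log^2(2n/k)$. For scores in $[0,1]$ and margin at least $1/4$, the bound is worst-case optimal on every network up to a factor $O(\log^2(2n/k))$. This holds among all rules that average at most $2k$ candidates per meeting, including rules that know the future.
\end{abstract}

\section{Introduction}\label{sec:intro}
In distributed vote aggregation, each of $m$ agents scores $n$ candidates, and the agents must learn from pairwise conversations which candidates have the best average score. If entire score vectors are exchanged, gossip averaging \cite{Boyd} solves the problem at known rates \cite{Farnoud,LeCaillec}. When $n$ is large and only the best $k$ candidates matter, one would like each conversation to involve only about $k$ of them. Following the threshold rule of \cite{UCR}, \"Ustebay and Rabbat \cite{UR} proposed top-$k$ selective gossip, in which each agent brings up its current $k$ favorites. Touri, Farnoud, Nedi\'c and Milenkovic \cite{TFNM} placed this rule in their \emph{voting diffusion model}, and proved that opinions converge however the pairs and the subjects are chosen. They also stated that, in a connected society, the top-$k$ rule reaches consensus on at least the leading candidate \cite[Theorem~4]{TFNM}. They left the rates of convergence open.

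We address two questions. Does talking about one's favorites find the winners in reasonable time? And how well can any rule do with $O(k)$ subjects per meeting?

In the worst case, the first answer is no. Each of two communities can keep its own champion for an exponentially long time, while a compromise candidate with a much better average is never mentioned. Under a periodic schedule such a stalemate can last forever, so Theorem~4 of \cite{TFNM} is false as stated. Our examples use exact equalities between partial averages, which integer scores allow. For profiles without such equalities we prove a conclusion stronger than the one claimed in \cite{TFNM}: all $k$ winners are eventually found.

For the second question, we replace the cutoff at rank $k$ by a harmonic tail. Let $\lambda$ be the spectral gap of the network. Suppose that the scores lie in $[0,1]$, that the winners lead by a constant margin, and that an average agent scores $d$ losing candidates highly. Under the new rule, the time-averaged fraction of wrong entries in the agents' lists falls below any fixed constant, in expectation, within
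\[
O\!\left(\frac{1+d/k}{\lambda}\,\log^2\frac{2n}{k}\right)
\]
steps. Different agents may favor entirely different losers, and the rule knows neither $d$, nor the margin, nor the network. The main tool is a Poincar\'e inequality in which each disagreement is weighted by the reciprocal of its rank. A lower bound, valid on every network, shows that no choice of subjects improves the underlying worst-case guarantee by more than a constant times the logarithmic factor.

We know of no earlier finite-time bounds for top-$k$ selective gossip. The rates in \cite{Farnoud,LeCaillec} are for exchanges of full vectors. Compressed gossip \cite{Koloskova} can send $k$ coordinates at a time, but it computes the entire average, and its guarantee carries a factor $n/k$. The top-$k$ problem of \cite{Zhang} concerns individual measurements rather than averages. Protocols that merge data summaries, such as \cite{Cafaro}, lie outside the voting diffusion model, and our lower bound does not apply to them. Probabilities inversely proportional to rank were used for routing in social networks in \cite{LibenNowell}.

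The paper is organized as follows. Section~\ref{sec:model} recalls the model and defines the new rule. Section~\ref{sec:topk} analyzes top-$k$ selective gossip. Section~\ref{sec:harmonic} analyzes the new rule and proves the lower bound. Section~\ref{sec:implications} gives some consequences, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation}: We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The $i$th row of a matrix $X$ is $X_i$, and its $j$th column is $X^{(j)}$. For $v\in\mathbb R^m$, we let $\|v\|$ be the Euclidean norm, $\bar v$ the mean of the entries, and $\Var(v)=\sum_i(v_i-\bar v)^2$.

\section{Dynamic System Viewpoint}\label{sec:model}
The opinion profile at time $t$ is an $m\times n$ matrix $X(t)$, where $X_{ij}(t)$ is the score that agent $i$ gives to candidate $j$. The initial profile is deterministic. The \emph{aggregate score} of $j$ is $\mu_j=\frac1m\sum_iX_{ij}(0)$. Throughout, $m\ge2$ and $1\le k<n$.

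\subsection{Voting Diffusion Model}
At each time $t\ge0$, a pair of agents $\{i,i'\}$ meets and discusses a set of \emph{subjects} $S(t)\subseteq[n]$. For each $j\in S(t)$, both agents replace their score by $\frac12(X_{ij}(t)+X_{i'j}(t))$. Nothing else changes, so column $j$ has mean $\mu_j$ at all times. We call a schedule of pairs \emph{connected} if the pairs that meet infinitely often form a connected graph on $[m]$.

For a probability distribution $p$ on pairs, let
\[
\En(v)=\sum_{\{i,i'\}}p_{ii'}(v_i-v_{i'})^2=v^TLv,
\]
where $L$ is the Laplacian of $p$. The \emph{spectral gap} of $p$ is the second smallest eigenvalue of $L$. If it is at least $\lambda$, then
\begin{equation}\label{eq:poincare}
\En(v)\ge\lambda\Var(v)\qquad\text{for all }v\in\mathbb R^m.
\end{equation}
For $\lambda>0$, a random pair process is \emph{$\lambda$-connected} if the conditional law of each pair, given the past, has spectral gap at least $\lambda$. This covers i.i.d.\ gossip on any connected network, as well as time-varying networks.

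\subsection{Some Selection Rules}
\begin{itemize}
\item \textit{Top-$k$ Selective Gossiping} \cite{UR,TFNM}. Let $T_k(v)$ be the set of indices at which $v$ is at least its $k$th largest entry. The pair $\{i,i'\}$ discusses $S(t)=T_k(X_i(t))\cup T_k(X_{i'}(t))$. We call the members of $T_k(X_i(t))$ the \emph{favorites} of $i$.

\item \textit{Binomial Selection} \cite{TFNM}. Each candidate belongs to $S(t)$ with probability $q$, independently of everything else.

\item \textit{Harmonic Selection}. This is the rule we propose. Agent $i$ orders the candidates by decreasing current score, breaking ties in any fixed way. Let $r_i(j)$ be the resulting rank of $j$, and call $b_i(j)=\lceil r_i(j)/k\rceil$ its \emph{block}. Put
\[
B=\lceil n/k\rceil,\qquad H=1+\frac12+\dots+\frac1B .
\]
Using fresh randomness, each of the two agents names its block $b$ with probability $1/(bH)$. The set $S(t)$ is the union of the two named blocks, so $|S(t)|\le2k$.
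\end{itemize}

\section{Convergence Analysis of Top-$k$ Selective Gossiping}\label{sec:topk}
The examples in this section are stated for $k=1$. They extend to every $k$ on replacing each candidate by $k$ identical copies. Indeed, $T_k$ then consists of all copies of the top-scoring candidates, so each copy follows the top-$1$ dynamics.

Let $G=([m],E)$ consist of two disjoint connected graphs, on vertex sets $C_1$ and $C_2$, and a path $v_1,\dots,v_\ell$ of further vertices. One edge joins $v_1$ to a vertex $v_0\in C_1$, and one edge joins $v_\ell$ to $C_2$. For a number $z\ge2$, give three candidates the following initial scores:
\begin{equation}\label{eq:profile}
\begin{array}{c|cccccc}
 & C_1\setminus\{v_0\} & v_0 & v_1 & v_2,\dots,v_{\ell-1} & v_\ell & C_2\\ \hline
a & z & z+1 & z+1 & z & z-2 & 0\\
c & 0 & 0 & z & z & z & z\\
w & z-1 & z-1 & z-1 & z-1 & z-1 & z-1
\end{array}
\end{equation}
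Then $\mu_a=z(1-|C_2|/m)$, $\mu_c=z(1-|C_1|/m)$ and $\mu_w=z-1$. Our first result is that $w$ goes unnoticed for an exponentially long time.

\begin{theorem}\label{thm:slow}
Let $\kappa\ge2$. Suppose that every vertex of $C_1$ has degree at most $\kappa$ in $G$ and lies within distance $\ell/(200\kappa)$ of $v_1$. Run top-$1$ selective gossip from \eqref{eq:profile}, with pairs drawn independently and uniformly from $E$. Then the probability that $w$ is a favorite of some agent at some time up to $t$ is at most
\[
2\lceil t/|E|\rceil\,e^{-\ell/(800\kappa)} .
\]
\end{theorem}

For example, let $C_1$ and $C_2$ be complete binary trees with $\ell$ vertices each, attached at their roots, and let $z=9$. For large $\ell$ the theorem applies with $\kappa=3$. All initial scores are integers between $0$ and $10$, and $(\mu_a,\mu_c,\mu_w)=(6,6,8)$. Yet, with probability $1-e^{-\Omega(m)}$, the winner $w$ is not discussed for $e^{\Omega(m)}$ steps.

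To prove the theorem, let $x$ be the score of $a$ minus $z$, restricted to $C_1$ and the path, and write $x_r$ for its value at $v_r$. Define
\[
F_r=\sum_{i\in C_1}x(i)+x_1+\dots+x_r\quad(0\le r\le\ell),\qquad P=\sum_i x(i)_+ .
\]
Let $\tau$ be the first time at which $x_1\le0$. Since $v_0$ is at distance one from $v_1$, the hypothesis gives $\ell\ge200\kappa\ge400$. The next lemma says that, before time $\tau$, negative values can approach $v_1$ only in exponentially small amounts.

\begin{lemma}\label{lem:front}
For every schedule of edges of $G$, the following hold at all times $t<\tau$.
\begin{enumerate}[(a)]
\item The columns of $c$ and $w$, and the scores of $a$ on $C_2$, have their initial values. In particular $F_\ell=0$.
\item We have $x\ge0$ on $C_1$, and there is $f\in\{2,\dots,\ell\}$ such that $x_r\ge0$ for $r<f$ and $x_r<0$ for $r\ge f$. Moreover, $|x_f|\le|x_{f+1}|$ if $f<\ell$, and $2|x_r|\le|x_{r+1}|$ for $f<r<\ell$.
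\item The sequence $F_r/(r+1)$, $0\le r\le\ell$, is nonincreasing.
\end{enumerate}
Consequently, before time $\tau$, the candidate $w$ is nobody's favorite, $P$ does not increase with time, and
\begin{equation}\label{eq:front}
x_2\ge-2^{3-\ell}P,\qquad \max_{i\in C_1}x(i)\ge\frac{P}{\ell\,|C_1|}.
\end{equation}
\end{lemma}

\begin{proof}
At time $0$ we have $f=\ell$ and $(F_r)=(1,2,\dots,2,0)$, so (a)--(c) hold. Suppose that they hold at a time $t<\tau$. Then the only favorite on $C_1\cup\{v_1\}$ is $a$, and the only favorite on $\{v_f,\dots,v_\ell\}\cup C_2$ is $c$. The favorites of the remaining agents lie in $\{a,c\}$. Suppose also that $t+1<\tau$.

(a) The candidate $w$ is not discussed, $c$ is not discussed on an edge that touches $C_1$, and $a$ is not discussed on an edge that touches $C_2$. Since $c$ is constant outside $C_1$, statement (a) persists.

(b) Two negative values of $x$ are not averaged with each other, and averaging two nonnegative values preserves (b). It remains to consider the edge $\{v_{f-1},v_f\}$. Let $y=(x_{f-1}+x_f)/2$. If $y<0$, then $f\ge3$ because $t+1<\tau$. Also $2|y|\le|x_f|$, so (b) holds with $f-1$ in place of $f$. If $y\ge0$, then $f<\ell$. Otherwise the new vector $x$ would be nonnegative with sum zero, which would force $x_1=0$. In this case (b) holds with $f+1$ in place of $f$.

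(c) A meeting inside $C_1$ changes no $F_r$. For $1\le r<\ell$, averaging $x$ on $\{v_r,v_{r+1}\}$ changes only $F_r$, to $(F_{r-1}+F_{r+1})/2$. The new value of $F_r/(r+1)$ is thus a convex combination of $F_{r-1}/r$ and $F_{r+1}/(r+2)$. Averaging on $\{v_0,v_1\}$ changes only $F_0$. Afterwards $F_0\ge x_0=x_1$, which says that $F_0\ge F_1/2$. This completes the induction.

Averaging cannot increase $P$, by convexity. If $x_2<0$, then $f=2$, and (b) gives $|x_2|\le2^{3-\ell}|x_\ell|$. Here $|x_\ell|\le P$, since $x$ has sum zero. Finally, (b) and (c) give $P=F_{f-1}\le\ell F_0$. This proves \eqref{eq:front}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
By Lemma~\ref{lem:front}, it suffices to bound $\prob{\tau\le t}$. Put
\[
\rho=\frac{\ell}{200\kappa},\qquad M=\left\lfloor\frac{\ell|E|}{50\kappa}\right\rfloor\ge|E| .
\]
The degree and distance assumptions give $|C_1|\le\kappa^\rho\le2^{\ell/200}$.

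For each integer $\nu\ge0$, start a token at time $\nu M$ at a vertex of $C_1$ where $x$ is largest. The token follows a fixed shortest path to $v_1$, advancing whenever the next edge of that path is selected, and it then stays at $v_1$. Start one extra token at $v_1$ at time $0$. Call a token \emph{good} if it reaches $v_1$ within $M$ steps, and if at most $\ell/4$ of its first $2M$ steps are meetings that involve its current holder.

We use the Chernoff bounds for a binomial variable $Z$ \cite{MU}:
\[
\prob{Z\le\tfrac12\mathsf EZ}\le e^{-\mathsf EZ/8},\qquad \prob{Z\ge y}\le2^{-y}\quad\text{for }y\ge6\,\mathsf EZ .
\]
Until it arrives, a token advances with conditional probability $1/|E|$ at each step, and $M/|E|\ge\ell/(100\kappa)=2\rho$. So it is late with probability at most $e^{-\ell/(800\kappa)}$. The number of meetings that involve its holder is stochastically dominated by a binomial variable with mean $2M\kappa/|E|\le\ell/25$. This number exceeds $\ell/4$ with probability at most $2^{-\ell/4}$. Hence each token fails to be good with probability at most $2e^{-\ell/(800\kappa)}$.

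Consider a good token started at a time $t_0<\tau$. Its \emph{value} is the value of $x$ at its holder. Its initial value $y_0$ is at least $P(t_0)/(\ell|C_1|)$, by \eqref{eq:front} or, for the extra token, because $y_0=P(0)/2$. Since $\ell\ge400$,
\begin{equation}\label{eq:token}
4^{-\ell/4}y_0\ge\ell^{-1}2^{-\ell/2-\ell/200}P(t_0)\ge2^{4-\ell}P(t_0)>0 .
\end{equation}
Suppose that the token has value $y\ge2^{4-\ell}P(t_0)$ at a time before $\tau$, and that its holder takes part in a meeting. The holder lies in $C_1\cup\{v_1\}$, so $a$ is discussed. By Lemma~\ref{lem:front}, the partner's value is at least $-2^{3-\ell}P(t_0)\ge-y/2$. Both agents therefore leave with value at least $y/4$. By induction and \eqref{eq:token}, the token's value is positive at all times up to and including $\min(\tau,t_0+2M)$.

It follows that $\tau>M$ if the extra token is good. Likewise, if $\tau>(\nu+1)M$ and token $\nu$ is good, then $\tau>(\nu+2)M$. Otherwise that token would be at $v_1$ with a positive value at time $\tau$. A union bound now gives $\prob{\tau\le\nu M}\le2\nu e^{-\ell/(800\kappa)}$ for every $\nu\ge0$. Take $\nu=\lceil t/|E|\rceil$.
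\end{proof}

\subsection{Limiting Points of the Dynamics}
With many candidates, an exponential delay occurs on a fixed network. The same example shows that the limit itself can be wrong.

\begin{theorem}\label{thm:four}
Let four agents form the path $1,2,3,4$, and let $n=N+2$ with $N\ge2$. There is a profile of integers in $[0,10N]$ in which one candidate $w$ has aggregate score $8N-\frac32$, every other candidate has aggregate score $6N$, and top-$1$ selective gossip behaves as follows.
\begin{enumerate}[(a)]
\item If the pairs $\{2,3\},\{1,2\},\{3,4\}$ are repeated in this order, then $w$ is never discussed, and the society reaches consensus on no candidate.
\item If at each step a uniformly random agent meets a uniformly random neighbor, then $w$ is discussed by time $t$ with probability at most $t\,(2/3)^{N-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z=8N$. After subtracting $z$ from every score, the columns of the profile are
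\[
a_r=(u_r,u_r,-2u_r,-z)\quad(r\in[N]),\qquad c=(-z,0,0,0),\qquad w=(-1,-1,-2,-2),
\]
where $u_r=N+r$. The aggregate scores are as stated.

For $u>0$, call the column $(u,u,-2u,-z)$ \emph{ready} and the column $(u,-u/2,-u/2,-z)$ \emph{spent}. In both cases call $u$ its \emph{size}. Let $R$ be the number of spent columns. We claim that the following holds until $R$ first equals $N$. The columns $c$ and $w$ are unchanged, and each $a_r$ is ready or spent. The sizes are distinct, and the largest is less than four times the smallest. The spent columns have the $R$ largest sizes.

This holds initially, with $R=0$. Suppose that it holds with $R<N$. The favorite of agent $1$ is the column $a_r$ of largest size, that of agent $2$ is the largest ready column, and that of agents $3$ and $4$ is $c$. There are three possible meetings.
\begin{itemize}
\item A meeting of $\{3,4\}$ changes nothing.
\item A meeting of $\{2,3\}$ turns the largest ready column into a spent column of the same size. So $R$ increases by one.
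\item A meeting of $\{1,2\}$ changes nothing if $R=0$. If $R>0$, it changes only the largest column, of size $u$ say, which becomes $(u/4,u/4,-u/2,-z)$. This column is ready and now has the smallest size, and all other sizes are below $u$. So $R$ decreases by one.
\end{itemize}
This proves the claim.

(a) Here $R\le1<N$ at all times. Thus $c$ and $w$ never change, and the scores of agents $1$ and $4$ for each $a_r$ always differ by more than $z$.

(b) The pairs $\{1,2\}$ and $\{2,3\}$ have probabilities $3/8$ and $1/4$. By the gambler's ruin formula, an excursion of $R$ from $1$ reaches $N$ before $0$ with probability $1/\sum_{s=0}^{N-1}(3/2)^s\le(2/3)^{N-1}$. At most $t$ excursions begin by time $t$.
\end{proof}

Part (a) contradicts Theorem~4 of \cite{TFNM}. The argument given there yields consensus on the candidates whose aggregate score is at least a certain limiting level $\alpha$, but it does not show that any such candidate exists. In our example $\alpha=8N$, which exceeds every aggregate score.

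Theorems~1 and~3 of \cite{TFNM} are not affected. They state the following, for any sequences of pairs and subjects. The profile $X(t)$ has a limit $X(\infty)$. Moreover, column $j$ of the limit is constant on each connected component of the graph $G^{(j)}$ of pairs that discuss $j$ infinitely often. We use these results to correct the top-$k$ statement.

\begin{definition}
A profile is \emph{generic} if no convex combination, with rational weights, of the entries of one column equals such a combination of the entries of another column.
\end{definition}

The profiles that are not generic lie in countably many hyperplanes, so they have Lebesgue measure zero.

\begin{theorem}\label{thm:generic}
Run top-$k$ selective gossip from a generic profile, under any connected schedule. After finitely many steps, the favorites of every agent are exactly the $k$ candidates with the largest aggregate scores. For each such candidate $j$ and every agent $i$, we have $X_{ij}(t)\to\mu_j$.
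\end{theorem}

\begin{proof}
After some finite time, candidate $j$ is discussed only along edges of $G^{(j)}$. From then on, its total score on each component is constant. Hence $X_{ij}(\infty)$ is an average of entries of column $j$ at a finite time, and so it is a rational convex combination of the entries of $X^{(j)}(0)$. By genericity, each row of $X(\infty)$ has distinct entries. Therefore $T_k(X_i(t))$ is eventually equal to the $k$-element set $L_i=T_k(X_i(\infty))$.

If $i$ and $i'$ meet infinitely often, their limiting rows agree on $L_i\cup L_{i'}$. Each of $L_i$ and $L_{i'}$ indexes the $k$ largest entries of this common restriction, so $L_i=L_{i'}$. By connectivity, all agents have the same list $L_1$, and $X_{ij}(\infty)=\mu_j$ for all $i$ and all $j\in L_1$. For $j'\notin L_1$, every $X_{ij'}(\infty)$ is below $\min_{j\in L_1}\mu_j$. Averaging over $i$ shows that $\mu_{j'}$ is below this minimum as well.
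\end{proof}

\section{Convergence Analysis of Harmonic Selection}\label{sec:harmonic}
From now on, scores are nonnegative. For the analysis, label the candidates so that $\mu_1\ge\dots\ge\mu_n$, and assume that $\mu_k>\mu_{k+1}$. The candidates $j\le k$ are the \emph{winners}, and the others are the \emph{losers}. Define the margin, the relative margin and the midpoint by
\[
\Delta=\mu_k-\mu_{k+1},\qquad \gamma=\frac{\Delta}{\mu_k+\mu_{k+1}},\qquad \sigma=\frac{\mu_k+\mu_{k+1}}2 .
\]
The \emph{list} of an agent is its first block, and a \emph{mistake} is a loser on a list. The number of mistakes in a profile is
\[
\err(X)=\bigl|\{(i,j): j>k,\ r_i(j)\le k\}\bigr| .
\]
We measure the distance of a profile from a correct one by
\[
\Phi(X)=\sum_{j\le k}\sum_i(X_{ij}-\mu_j)^2+\sum_{j>k}\sum_i(X_{ij}-\sigma)_+^2 .
\]
A loser's scores below $\sigma$ contribute nothing to $\Phi$, however much they differ from one another. The main claim of this section is that $\Phi$ controls all future mistakes.

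\begin{theorem}\label{thm:upper}
Run harmonic selection from a nonnegative profile with $\Delta>0$, under a $\lambda$-connected pair process. Let $J=\lceil\log_2(n/k)\rceil$.
\begin{enumerate}[(a)]
\item The total number of mistakes satisfies
\[
\sum_{t\ge0}\EXP{\err(X(t))}\le3456\,HJ\,\frac{\Phi(X(0))}{\gamma\,\Delta^2\,\lambda}.
\]
Here $HJ=O(\log^2(2n/k))$.
\item Let $\Psi(X)=\sum_j\Var(X^{(j)})$. The probability that any agent makes a mistake at any time $t$ or later is at most
\[
\frac{2\Psi(X(0))}{\Delta^2}\exp\left(-\frac{\lambda t}{2BH}\right).
\]
\end{enumerate}
\end{theorem}

For the next two lemmas, fix a pair distribution $p$ with spectral gap at least $\lambda$, and a nonnegative profile $X$ with column means $\mu_j$. Put $h_{ij}=(X_{ij}-\sigma)_+$, and define the rank-weighted disagreement
\[
\D=\sum_{\{i,i'\}}p_{ii'}\sum_j\frac{(h_{ij}-h_{i'j})^2}{\min(b_i(j),b_{i'}(j))}.
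\]
The weights depend on the profile and can be as small as $1/B$. Applying \eqref{eq:poincare} to each column would therefore lose a factor of order $n/k$. We avoid this by cutting each row at one of its own order statistics.

Append zero columns to $h$ as needed. They count as losers and are ranked after all real candidates, and they do not change $\D$. Let $\theta_{ir}$ be the entry of $h_i$ of rank $r$. For an integer $d\ge1$, set
\[
U_d(i,i')=\{j:\min(r_i(j),r_{i'}(j))\le d\},\qquad
Q_d=\sum_{\{i,i'\}}p_{ii'}\sum_{j\in U_d(i,i')}(h_{ij}-h_{i'j})^2 .
\]
A term of $\D$ with denominator $b$ appears in $Q_{2^sk}$ exactly when $b\le2^s$. Hence
\begin{equation}\label{eq:scales}
Q_{4k}\le4\D,\qquad \sum_{s\ge0}2^{-s}Q_{2^sk}\le2\D .
\end{equation}

\begin{lemma}\label{lem:cut}
For every integer $d\ge1$, there is a rank $r$ with $d<r\le2d$ such that the matrix $u_{ij}=(h_{ij}-\theta_{ir})_+$ satisfies
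\[
\sum_{j\le k}\Var(u^{(j)})+\sum_{j>k}\|u^{(j)}\|^2\le\frac{9Q_{2d}}{\gamma\lambda}.
\]
\end{lemma}

\begin{proof}
Fix a pair $\{i,i'\}$ and let $U=U_{2d}(i,i')$. This set contains the top $2d$ candidates of both agents, and $|U|\le4d$. Sorting two vectors in decreasing order does not increase their Euclidean distance. Applied to the restrictions of $h_i$ and $h_{i'}$ to $U$, this gives
\[
\sum_{r\le2d}(\theta_{ir}-\theta_{i'r})^2\le\sum_{j\in U}(h_{ij}-h_{i'j})^2 .
\]
Averaging over pairs yields $\sum_{r\le2d}\En(\theta^{(r)})\le Q_{2d}$. We may therefore choose $r\in(d,2d]$ with $\En(\theta^{(r)})\le Q_{2d}/d$.

For this $r$, both $u_i$ and $u_{i'}$ vanish outside $U$. For $j\in U$,
\[
|u_{ij}-u_{i'j}|\le|h_{ij}-h_{i'j}|+|\theta_{ir}-\theta_{i'r}| .
\]
By Minkowski's inequality,
\[
\Bigl(\sum_j\En(u^{(j)})\Bigr)^{1/2}\le Q_{2d}^{1/2}+\bigl(4d\,\En(\theta^{(r)})\bigr)^{1/2}\le3Q_{2d}^{1/2}.
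\]
So \eqref{eq:poincare} gives $\sum_j\Var(u^{(j)})\le9Q_{2d}/\lambda$.

Now let $k<j\le n$. Since scores are nonnegative, the fraction of agents with $X_{ij}>\sigma$ is at most $\mu_{k+1}/\sigma=1-\gamma$. The column $u^{(j)}$ vanishes at all other agents. By the Cauchy--Schwarz inequality, $m(\bar u^{(j)})^2\le(1-\gamma)\|u^{(j)}\|^2$, and so $\|u^{(j)}\|^2\le\Var(u^{(j)})/\gamma$. The appended columns vanish and $\gamma\le1$, so the lemma follows.
\end{proof}

Combining the cuts at all scales gives the inequality that we need.

\begin{lemma}[Rank-weighted Poincar\'e inequality]\label{lem:key}
We have
\[
\err(X)\le\frac{1728\,J}{\gamma\,\Delta^2\,\lambda}\,\D .
\]
\end{lemma}

\begin{proof}
For $s=1,\dots,J$, apply Lemma~\ref{lem:cut} with $d=2^sk$. Let $\eta_s\in\mathbb R^m$ be the column of $\theta$ at the chosen rank, which lies in $(2^sk,2^{s+1}k]$. Entrywise,
\[
\eta_1\ge\eta_2\ge\dots\ge\eta_J=0,
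\]
where the last equality holds because $2^Jk\ge n$.

Let $2\le s\le J$. Each agent $i$ has more than $2^{s-1}k$ entries $h_{ij}\ge\eta_{s-1}(i)$. At least $2^{s-1}k-k\ge2^{s-2}k$ of them belong to losers. After the cut at $\eta_s(i)$, each of these entries is still at least $\eta_{s-1}(i)-\eta_s(i)$. Lemma~\ref{lem:cut} therefore gives
\[
2^{s-2}k\,\|\eta_{s-1}-\eta_s\|^2\le\frac{9Q_{2^{s+1}k}}{\gamma\lambda}.
\]
Write $\eta_1=\sum_{s=2}^J(\eta_{s-1}-\eta_s)$. By the Cauchy--Schwarz inequality and \eqref{eq:scales},
\begin{equation}\label{eq:eta}
k\|\eta_1\|^2\le\frac{72(J-1)}{\gamma\lambda}\sum_{s=2}^J2^{-(s+1)}Q_{2^{s+1}k}\le\frac{144(J-1)}{\gamma\lambda}\,\D .
\end{equation}

Now let $u_{ij}=(h_{ij}-\eta_1(i))_+$. Lemma~\ref{lem:cut} and \eqref{eq:scales} give
\begin{equation}\label{eq:u}
\sum_{j\le k}\Var(u^{(j)})+\sum_{j>k}\|u^{(j)}\|^2\le\frac{36}{\gamma\lambda}\,\D .
\end{equation}
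For each agent $i$, match the losers on its list bijectively with the winners missing from it. If a loser $j$ is matched with a winner $j'$, then $u_{ij}\ge u_{ij'}$. Averaging the inequality $u_{i'j'}\ge X_{i'j'}-\sigma-\eta_1(i')$ over all agents $i'$ gives $\bar u^{(j')}\ge\Delta/2-\bar\eta_1$. Thus
\[
\frac\Delta2\le\bar\eta_1+\bigl(\bar u^{(j')}-u_{ij'}\bigr)+u_{ij},
\]
and consequently
\[
\frac{\Delta^2}{12}\le\bar\eta_1^{\,2}+\bigl(\bar u^{(j')}-u_{ij'}\bigr)^2+u_{ij}^2 .
\]
Sum this over all mistakes. There are at most $mk$ of them, and $mk\bar\eta_1^{\,2}\le k\|\eta_1\|^2$. Each pair $(i,j)$ and each pair $(i,j')$ occurs at most once. By \eqref{eq:eta} and \eqref{eq:u}, we obtain $\frac{\Delta^2}{12}\err(X)\le144J\D/(\gamma\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Suppose that $i$ and $i'$ discuss $j$. If $j$ is a winner, then $\Phi$ decreases by $\frac12(X_{ij}-X_{i'j})^2\ge\frac12(h_{ij}-h_{i'j})^2$. If $j$ is a loser, both new values of $h$ are at most $\frac12(h_{ij}+h_{i'j})$, by convexity. Again $\Phi$ decreases by at least $\frac12(h_{ij}-h_{i'j})^2$.

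Given the past $\mathcal F_t$ and the pair $\{i,i'\}$, candidate $j$ is discussed with probability at least $1/(H\min(b_i(j),b_{i'}(j)))$. Apply Lemma~\ref{lem:key} to $X(t)$ and to the conditional law of the pair. This gives
\[
\EXP{\Phi(X(t))-\Phi(X(t+1))\mid\mathcal F_t}\ge\frac{\D}{2H}\ge\frac{\gamma\Delta^2\lambda}{3456\,HJ}\,\err(X(t)).
\]
Take expectations, sum over $t$, and use $\Phi\ge0$.

(b) This is the second-moment argument of \cite{Boyd}. Given the past and the pair, every candidate is discussed with probability at least $1/(BH)$. By \eqref{eq:poincare},
\[
\EXP{\Psi(X(t+1))\mid\mathcal F_t}\le\Bigl(1-\frac{\lambda}{2BH}\Bigr)\Psi(X(t)).
\]
A mistake requires $X_{ij}\ge X_{ij'}$ for some agent $i$, loser $j$ and winner $j'$. Then $(X_{ij}-\mu_j)+(\mu_{j'}-X_{ij'})\ge\Delta$, and so $\Psi\ge\Delta^2/2$. Since $\Psi$ never increases, the claim follows from Markov's inequality.
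\end{proof}

\subsection{A Lower Bound for Every Subject Process}
The model of \cite{TFNM} allows $S(t)$ to depend on the whole profile and on future meetings. The next result shows that, in the worst case, this information is worth at most a logarithmic factor squared.

\begin{theorem}\label{thm:lower}
Let the pairs be i.i.d.\ with any law whose spectral gap is $\lambda>0$, and let $N$ be an integer with $2k\le N\le n-k$. There is a profile in $[0,1]^{m\times n}$, with $\Delta\ge1/4$, $\gamma\ge1/5$ and $\Phi(X(0))>0$, for which every subject process with $|S(t)|\le2k$ satisfies
\[
\sum_{t\ge0}\EXP{\err(X(t))}\ge2^{-15}\,\frac{\Phi(X(0))}{\lambda}.
\]
Moreover, $\prob{\err(X(t))>0}\ge1/2$ for every $t\le N/(1024\,k\lambda)$.
\end{theorem}

We build the profile from a test function given by the classical dyadic truncation method of Maz'ya; see \cite{BCLS}.

\begin{lemma}\label{lem:test}
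There is $\phi\in[0,1]^m$ such that $A=\{i:\phi_i=1\}$ is nonempty, $|\supp\phi|\le\min(m/2,\,16|A|)$, and $\En(\phi)\le16\lambda|A|$.
\end{lemma}

\begin{proof}
Let $g$ be an eigenvector of $L$ for $\lambda$. Its entries sum to zero, so we may choose its sign such that $f=g_+$ is nonzero and has at most $m/2$ positive entries. Comparing the two sides pair by pair gives $\En(f)\le f^TLg=\lambda\|f\|^2$.

For $s\in\mathbb Z$, let $\phi^s=\min(1,(2^{-s}f-1)_+)$ and $n_s=|\{i:f_i\ge2^s\}|$. Then $\phi^s$ has at most $n_s$ nonzero entries, all in $\supp f$, and exactly $n_{s+1}$ entries equal to one. We have $f=\sum_s2^s\phi^s$, and the increments of the vectors $\phi^s$ across any given pair have a common sign. Hence $\sum_s4^s\En(\phi^s)\le\En(f)$. Summing a geometric series shows that $Z=\sum_s4^sn_s$ is finite and at least $\|f\|^2/3$. Therefore
\[
\sum_s4^s\bigl(\En(\phi^s)+\lambda n_s\bigr)\le4\lambda Z=16\lambda\sum_s4^sn_{s+1}.
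\]
So some $s$ with $n_{s+1}>0$ satisfies $\En(\phi^s)+\lambda n_s\le16\lambda n_{s+1}$. Take $\phi=\phi^s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let every agent give the score $3/4$ to each of the first $k$ candidates. Let the next $N$ columns, which we call \emph{decoys}, equal $\phi$, and let the remaining columns be zero. Since $\bar\phi\le1/2$, we have $\Delta\ge1/4$, $\gamma\ge1/5$ and $\sigma\le5/8$. By Lemma~\ref{lem:test},
\begin{equation}\label{eq:Phi}
0<\Phi(X(0))\le N\|\phi\|^2\le16N|A| .
\end{equation}

Averaging the coordinates $i$ and $i'$ is an orthogonal projection $W$. So, for every $v\in\mathbb R^m$,
\begin{equation}\label{eq:proj}
\|Wv-\phi\|^2=\|W(v-\phi)\|^2+\|\phi-W\phi\|^2\le\|v-\phi\|^2+\tfrac12(\phi_i-\phi_{i'})^2 .
\end{equation}
Let $Y(t)$ be the sum of $\|X^{(j)}(t)-\phi\|^2$ over the decoys. By \eqref{eq:proj}, a meeting of $\{i,i'\}$ increases $Y$ by at most $k(\phi_i-\phi_{i'})^2$, whichever subjects are chosen. Hence
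\[
\EXP{Y(t)}\le kt\,\En(\phi)\le16kt\lambda|A| .
\]

The columns of the winners never change. If an agent in $A$ has a winner on its list, then fewer than $k$ of its decoy scores exceed $3/4$. At least $N/2$ of them are then at most $3/4$, so this agent contributes at least $N/32$ to $Y(t)$. The expected number of such agents is therefore at most $512kt\lambda|A|/N$. For $t\le t_0=N/(1024k\lambda)$, this is at most $|A|/2$.

For these times, Markov's inequality gives $\prob{\err(X(t))=0}\le1/2$. Every other agent in $A$ makes $k$ mistakes, so also $\EXP{\err(X(t))}\ge k|A|/2$. There are at least $t_0$ integers in $[0,t_0]$. The expected total number of mistakes is thus at least $N|A|/(2048\lambda)$, and \eqref{eq:Phi} completes the proof.
\end{proof}

\section{Implications}\label{sec:implications}

\subsection{Harmonic Selection}
Suppose that the scores lie in $[0,1]$, and that initially the average agent scores at most $d$ losers above $\sigma$. This holds, for instance, in approval voting with at most $d$ approvals per ballot. Then $\Phi(X(0))\le m(k+d)$, and Theorem~\ref{thm:upper}(a) gives
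\[
\frac1T\sum_{t<T}\EXP{\frac{\err(X(t))}{mk}}=O\!\left(\frac{(1+d/k)\log^2(2n/k)}{\gamma\,\Delta^2\,\lambda\,T}\right).
\]
This is the bound announced in the introduction.

Now let $n\ge3k$, and consider profiles in $[0,1]^{m\times n}$ with $\Delta\ge1/4$, so that $\gamma\ge1/8$. For i.i.d.\ gossip on any connected network, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the best possible worst-case ratio of expected total mistakes to $\Phi(X(0))$, with at most $2k$ subjects per meeting, lies between $\Omega(1/\lambda)$ and $O(\log^2(2n/k)/\lambda)$. Taking $N=n-k$ also shows that the time scale $n/(k\lambda)$ in Theorem~\ref{thm:upper}(b) is necessary, up to logarithmic factors, for making every agent correct.

On the tree described after Theorem~\ref{thm:slow}, we have $\lambda\ge m^{-3}$. By Theorem~\ref{thm:upper}(b), harmonic selection makes every agent permanently correct within $O(m^3\log m)$ steps with high probability. Top-$1$ selective gossip needs $e^{\Omega(m)}$ steps from the same profile.

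\subsection{Binomial Selection}
The rate of binomial selection was singled out as a question in \cite{TFNM}. It follows from the arguments above. The proof of Theorem~\ref{thm:upper}(b) applies with $q$ in place of $1/(BH)$, and gives the failure bound $2\Psi(X(0))\Delta^{-2}e^{-q\lambda t/2}$.

Conversely, take the setting and the profile of Theorem~\ref{thm:lower}, with $N=2k$. By \eqref{eq:proj}, we now have $\EXP{Y(t)}\le8qNt\lambda|A|$. So $\EXP{\err(X(t))}\ge k|A|/2$ for all $t\le1/(512q\lambda)$, and the expected total number of mistakes is at least $2^{-15}\Phi(X(0))/(q\lambda)$. With $q=2k/n$, which gives $2k$ subjects per meeting on average, binomial selection therefore pays a factor of order $n/k$ where harmonic selection pays $O(\log^2(2n/k))$.

\section{Conclusion}\label{sec:conclusion}
Top-$k$ selective gossip finds the winners from generic profiles. On integer profiles, however, it can be exponentially slow under random meetings, and it can fail forever under periodic ones. Harmonic selection has polynomial guarantees under random meetings. For bounded scores and a constant margin, its mistake bound is worst-case optimal on every network up to a factor $O(\log^2(2n/k))$.

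Several questions remain. We have not shown that the logarithmic factor or the dependence on small margins in Theorem~\ref{thm:upper} is necessary. For the original rule, we have not decided whether i.i.d.\ meetings lead almost surely to the winners from every non-generic profile. Nor do we know whether a small random perturbation of the profile makes its convergence time polynomial.

\end{document}
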